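# Inference of Inversion Transduction Grammars with Irreducible Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark (2011) gave a distributional algorithm that identifies in the limit, with polynomial update time, the functions defined by inversion transduction grammars (ITGs) with a finite kernel. We prove the same result for a strictly larger class. It contains all rational functions, all visibly pushdown functions on well-matched words, and linear tree-to-word functions with look-ahead and inversion. It is not contained in any class obtained by indexing nonterminals with a bounded number of strings or contexts. We also show that characteristic sets for Clark's class have no computable size bound. Finally, we show that ITGs of finite rank, in a linear-algebraic sense, can be learned from queries on unbracketed strings in polynomial time.

## 1. Introduction

A translator, a compiler and a document formatter all compute functions from strings to strings. Inferring such a function from input-output pairs is difficult because the pairs show neither the structure of the input nor which part of it produced which part of the output.

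For finite-state models there are algorithms for the subsequential functions (Oncina et al., 1993) and the rational functions (Boiret et al., 2012). Clark (2011) went beyond finite-state models with a distributional learner for a class $\mathcal T_{fk}$ of ITGs, in which each recursive nonterminal is described by one context. This class contains the subsequential functions, but we shall see that it misses some very simple rational ones. Clark observed that describing nonterminals by their yields instead is obstructed by accidental alignments between input and output. He also raised the questions of polynomial characteristic sets and of learning from queries.

Related work on context-free grammars describes a nonterminal by up to $k$ strings or $k$ contexts (Yoshinaka, 2011; 2012; 2015). Carried over to ITGs, this gives classes $\mathcal T_k\supseteq\mathcal T_{fk}$, learned in time whose exponent grows with $k$.

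In this paper we overcome the problem of accidental alignments. Under a finite rank condition, the yields of a nonterminal split into finitely many pieces, each of which contains elements that avoid any given finite set of accidents. One such element lets the learner collect a set, of any size, that represents the piece. Our main result, Theorem 1, uses Clark's learning model and outputs ITGs. For every $k$ it learns a class $\mathcal T_k^+$ that properly contains $\mathcal T_k$. Already $\mathcal T_1^+$ is contained in no $\mathcal T_k$, and it includes the three families of transducers named in the abstract.

Polynomial update time alone can also be obtained by slowing down an enumeration of all grammars (Pitt, 1989). Theorem 1, like the theorem it extends, is therefore a statement about a direct algorithm, and we examine total cost separately. Theorem 2 answers the question about characteristic sets negatively. Theorem 3 gives a query learner whose total work is polynomial in the rank and the length of the examples. Its hypotheses can be evaluated in polynomial time, but they are not ITGs.

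## 2. Definitions

Fix finite non-empty alphabets $\Sigma$ and $\Delta$, and write $\lambda$ for the empty string. A *transduction* is a partial function $T$ from $\Sigma^*$ to $\Delta^*$, which we identify with its graph. Its *examples* are the positive examples $(u,T(u))$ and the pairs $(u,0)$ with $u\notin\mathrm{Dom}(T)$.

A *biword* is an element of $\Sigma^*\times\Delta^*$. We use the operations
$$(u,v)\oplus(u',v')=(uu',vv'),\qquad (u,v)\ominus(u',v')=(uu',v'v),$$
and let $\circ$ stand for either. A *bicontext* $f=(l,r,p,q)$ acts by $f\odot(u,v)=(lur,pvq)$. These operations extend to sets. Given $f$, $\circ$ and a biword $y$, we can absorb $y$ into $f$: there are bicontexts $g,g_1$ with
$$g\odot x=f\odot(x\circ y),\qquad g_1\odot x=f\odot(y\circ x)\qquad\text{for all }x.\tag{1}$$
For a finite set $D$ of examples, $\mathrm{BiSub}(D)$ and $\mathrm{BiCon}(D)$ collect the $w$ and the $f$ for which $f\odot w$ is a positive example in $D$. Both have polynomial size.

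An ITG (Wu, 1997) has a start symbol $S$, branching rules $A\to B\circ C$, and terminal rules $A\to w$ with $w$ a biword. We write $L(G,A)$ for the set of biwords derived from $A$, and $U_A$ for the set of their inputs. The grammar defines $L(G,S)$. We write $A\Rightarrow^* f\odot B$ if some derivation tree from $A$ has a single unexpanded leaf $B$, surrounded by $f$. A grammar is *trim* if every nonterminal occurs in a complete derivation from $S$. If a trim grammar defines a function, then by cancellation each $L(G,A)$ is a function, which we call $T_A$.

Our running example $T_{\rm par}$ maps $a^n$ to $b^{h(n)}$, where $h(n)=n$ for even $n$ and $h(n)=2n$ for odd $n$. With biwords written in place of preterminals, it has the grammar
$$S\to(\lambda,\lambda)\oplus A\mid(\lambda,\lambda)\oplus B,\qquad A\to(\lambda,\lambda)\mid(a^2,b^2)\oplus A,\qquad B\to(a,b^2)\mid(a^2,b^4)\oplus B.$$

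## 3. Principles

Fix a target $T$. A bicontext $f$ *accepts* $w$ if $f\odot w\in T$, and otherwise *rejects* it. For a set $X$ of biwords, $X'$ is the set of bicontexts that accept all of $X$. For a set $F$ of bicontexts, $F'$ is the set of biwords accepted by all of $F$. As in any Galois connection, $X\subseteq X''$ and $X'''=X'$, and likewise for $F$.

A *primal* nonterminal $\|W\|$ is indexed by a finite non-empty set of biwords. A *dual* nonterminal $\|F\|$ is indexed by a finite non-empty set of bicontexts. We put
$$\mathrm{In}(\|W\|)=W,\quad \mathrm{Out}(\|W\|)=W',\qquad \mathrm{In}(\|F\|)=F',\quad \mathrm{Out}(\|F\|)=F.$$
In both cases the intended meaning of $N$ is $I(N)=\mathrm{Out}(N)'=\mathrm{In}(N)''$. The start symbol is $S=\|\{(\lambda,\lambda,\lambda,\lambda)\}\|$, so $I(S)=T$. A rule $A\to B\circ C$ is *valid* if $I(B)\circ I(C)\subseteq I(A)$, and $A\to w$ is valid if $w\in I(A)$. The next two lemmas adapt standard facts of distributional learning.

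**Lemma 1.** *A bicontext that accepts all of $X\circ Y$ accepts all of $X''\circ Y''$. Hence $A\to B\circ C$ is valid if and only if every member of $\mathrm{Out}(A)$ accepts all of $\mathrm{In}(B)\circ\mathrm{In}(C)$.*

*Proof.* Let $f$ accept $X\circ Y$. For each $y\in Y$, the bicontext $g$ in (1) accepts $X$, and therefore $X''$. So $f$ accepts $X''\circ Y$. Now argue in the same way on the right. □

**Lemma 2.** *Suppose all rules of $G$ are valid. Then $L(G,A)\subseteq I(A)$, and $A\Rightarrow^* f\odot B$ implies $f\odot I(B)\subseteq I(A)$.*

*Proof.* The first claim is an induction on derivations. The second is an induction along the path to $B$, with the first claim applied to the subtrees beside the path. □

For a finite set $D$ of examples, define $\mathrm{In}_D$ and $\mathrm{Out}_D$ like $\mathrm{In}$ and $\mathrm{Out}$, but using the positive examples of $D$ in place of $T$. These are subsets of $\mathrm{In}$ and $\mathrm{Out}$, computable in polynomial time.

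We say that $D$ *contradicts* $(u,v)$ if it gives $u$ a value other than $v$, possibly $0$. It *refutes* $A\to B\circ C$ if it contradicts a member of $\mathrm{Out}_D(A)\odot(\mathrm{In}_D(B)\circ\mathrm{In}_D(C))$. It refutes $A\to w$ if it contradicts a member of $\mathrm{Out}_D(A)\odot w$. A valid rule is never refuted. By Lemma 1, every invalid rule is refuted by some finite set of examples, and then by all its supersets.

**Algorithm 1** (MakeITG). Given finite sets $\mathcal N\ni S$ of nonterminals, $K$ of biwords and $D$ of examples:

1. Form all rules $A\to B\oplus C$, $A\to B\ominus C$ and $A\to w$, with $A,B,C\in\mathcal N$ and $w\in K$.
2. Return the grammar of those rules that $D$ does not refute.

There are exponentially many sets of observed biwords, so we cannot try them all as nonterminals. The following property identifies sets that can be found without such a search.

Call a set $X$ of biwords *irreducible* if it is non-empty and, whenever each of finitely many bicontexts rejects some element of $X$, a single element of $X$ is rejected by all of them. A primal nonterminal $N$ is irreducible if $I(N)$ is.

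**Lemma 3.** *Let $X$ and $Y$ be irreducible.*

1. *$X''$ is irreducible.*
2. *If $X\subseteq Z_1''\cup\dots\cup Z_m''$, then $X\subseteq Z_i''$ for some $i$.*
3. *$X\circ Y$ is irreducible.*

*Proof.* For part 1, a bicontext that rejects an element of $X''$ rejects an element of $X$.

If part 2 fails, choose for each $i$ some $f_i\in Z_i'$ that rejects an element of $X$. An element of $X$ rejected by every $f_i$ lies in no $Z_i''$, which is a contradiction.

For part 3, suppose $f_i$ rejects $x_i\circ y_i$ for $i=1,\dots,m$. By (1) and the irreducibility of $X$, there is one $x\in X$ such that each $f_i$ rejects $x\circ y_i$. By (1) and the irreducibility of $Y$, there is then one $y\in Y$ such that each $f_i$ rejects $x\circ y$. □

## 4. Algorithm

The algorithm has a fixed parameter $k\ge1$. The value $k=1$ suffices for all the families of transducers below.

Let $D_n$ consist of the first $n$ examples, and put $K_n=\mathrm{BiSub}(D_n)$ and $F_n=\mathrm{BiCon}(D_n)$. For $i,j\le n$ and $w\in K_n$, define the *cluster*
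$$W_n(i,j,w)=\{x\in K_i:\ f\odot x\in D_n\text{ for every }f\in F_j\text{ with }f\odot w\in D_n\}.$$
The set $\mathrm{Cand}(n)$ consists of $S$ and the nonterminals indexed by the non-empty clusters and by the non-empty subsets of $K_n$ or $F_n$ with at most $k$ elements.

**Algorithm 2** (Learn ITG). Start with $\mathcal N=\{S\}$ and $K=\emptyset$. On receiving the $n$th example:

1. Set $G:=\mathrm{MakeITG}(\mathcal N,K,D_n)$.
2. If $G$ fails to derive some positive example in $D_n$, *refresh*: set $\mathcal N:=\mathrm{Cand}(n)$ and $K:=K_n$, and recompute $G$.
3. Output $G$.

There are at most $n^2|K_n|$ clusters, and ITG parsing takes polynomial time. Each update is therefore polynomial in $n$ and the total length of the data, with an exponent that does not depend on the size of the clusters.

In the running example, consider $Z=\{(a^{2m},b^{2m}):m\ge0\}$. Each element has an accidental bicontext $(a,\lambda,b^{2m+2},\lambda)$ that accepts no other element of $Z$. So no single biword represents $Z$. However, every bicontext accepts either all of $Z$ or at most one element, which makes $Z$ irreducible. For fixed $j$, a long enough $w\in Z$ has no accidental bicontext in $F_j$. This is why $i$, $j$ and $w$ must vary independently.

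## 5. Learnable class

A *kernel* for $T$ is a finite pair $(\mathcal N,K)$ whose valid rules define $T$. Let $\mathcal T_k$ be the class of transductions with a kernel in which every index has at most $k$ elements. Let $\mathcal T_k^+$ be the class obtained by also allowing irreducible primal nonterminals of any size.

Clark's class $\mathcal T_{fk}$ uses singleton indices. His primal nonterminal for $w$ denotes $\{w\}$ and has only the terminal rule for $w$. His branching rules have a dual parent and at least one dual child. By Lemma 1 his valid rules are valid in our sense, so $\mathcal T_{fk}\subseteq\mathcal T_1$.

We now give conditions for membership in $\mathcal T_1^+$ that do not refer to the learner. Treat the letters of $\Delta$ as the non-zero digits in base $\beta=|\Delta|+1$. The numerical value $\mathrm{val}(v)$ then determines $v$. For fixed $p$ and $q$,
$$1+\mathrm{val}(pvq)=1+\mathrm{val}(q)+\beta^{|q|}\mathrm{val}(v)+\beta^{|q|}\mathrm{val}(p)\,\beta^{|v|}$$
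is a linear function of $e(v)=(1,\mathrm{val}(v),\beta^{|v|})$.

Put $\tau(u)=1+\mathrm{val}(T(u))$ on $\mathrm{Dom}(T)$ and $\tau(u)=0$ elsewhere. The *row* $\rho(u)$ is the function $(l,r)\mapsto\tau(lur)$. The *rank* of a set of strings is the dimension over $\mathbb Q$ of the span of its rows.

Suppose $\rho(x)=\sum_i\alpha_i\rho(x_i)$ and $\rho(y)=\sum_j\gamma_j\rho(y_j)$. Evaluating the first equation at $(l,yr)$ and the second at $(lx_i,r)$ gives $\rho(xy)=\sum_{i,j}\alpha_i\gamma_j\rho(x_iy_j)$. Hence
$$\mathrm{rank}(U_1U_2)\le\mathrm{rank}(U_1)\,\mathrm{rank}(U_2).\tag{2}$$
For a trim ITG $G$ defining $T$, let $U(G)$ be the union of the sets $U_A$ and the set of substrings of inputs of terminal rules. The *rank of $G$* is the rank of $U(G)$.

**Lemma 4.** *Every function defined by an ITG of finite rank is in $\mathcal T_1^+$.*

*Proof.* Put $\varphi(u,v)=(\rho(u),e(v))$. For $X\subseteq L(G,A)$, the span of $\varphi(X)$ has finite dimension. A bicontext $(l,r,p,q)$ accepts $(u,v)$ exactly when $\tau(lur)=1+\mathrm{val}(pvq)$, which is a homogeneous linear equation in $\varphi(u,v)$. This has two consequences.

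First, $X$ has a finite subset $W$ with $W'=X'$. It suffices to choose $W$ so that $\varphi(W)$ spans $\varphi(X)$.

Second, $X$ is a finite union of irreducible sets. Indeed, suppose $X$ is non-empty and not irreducible. Then $X=\bigcup_i(X\cap\{f_i\}')$ for finitely many $f_i$, each of which rejects an element of $X$. The image of each $X\cap\{f_i\}'$ spans a strictly smaller space, so the claim follows by induction on the dimension.

Write each $L(G,A)$ as a finite union of irreducible *pieces*. For each piece $Z$, choose a finite non-empty $W\subseteq Z$ with $W'=Z'$, and let $N_Z=\|W\|$. Then $I(N_Z)=Z''$, so $N_Z$ is irreducible by Lemma 3.

We show by induction on derivations that each $w\in L(G,A)$ is derived by valid rules from $N_Z$ for some piece $Z$ of $L(G,A)$. If $A\to w$ is a terminal rule, choose a piece $Z$ containing $w$. Then $N_Z\to w$ is valid.

Otherwise $w=x\circ y$ comes from a rule $A\to B\circ C$. By induction, $N_X$ derives $x$ and $N_Y$ derives $y$ for some pieces $X$ of $L(G,B)$ and $Y$ of $L(G,C)$. By Lemma 3, the set $X\circ Y\subseteq L(G,A)$ is irreducible, and so lies in $Z''$ for some piece $Z$ of $L(G,A)$. By Lemma 1, the rule $N_Z\to N_X\circ N_Y$ is valid. This completes the induction.

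Finally, $S\to\|\{(\lambda,\lambda)\}\|\oplus N_Z$ is valid for each piece $Z$ of $T$. These nonterminals form a kernel, with $K$ consisting of $(\lambda,\lambda)$ and the terminal biwords of $G$. □

Finite rank follows from a condition on the input side of the grammar alone. Say that $B$ *spans* the occurrence of $u$ in $lur$ if $u\in U_B$ and $S\Rightarrow^*(l,r,p,q)\odot B$ for some $p,q$. A nonterminal $A$ is *delimited* if every occurrence of a non-empty $u\in U_A$ in a string of $\mathrm{Dom}(T)$ is spanned by some nonterminal, which need not be $A$. Draw an edge from the parent of each branching rule to each child. The grammar is *delimited* if every cycle contains a delimited nonterminal.

**Lemma 5.** *Let $G$ be a trim ITG that defines a function $T$.*

1. *If $G$ is delimited, it has finite rank.*
2. *Let $M$ be a set of nonterminals and $U=\bigcup_{A\in M}U_A$. Suppose every occurrence of a non-empty $u\in U$ in a string of $\mathrm{Dom}(T)$ is spanned by exactly one member of $M$. Then $\mathrm{rank}(U)\le3|M|+1$.*

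*Proof.* Let $e_B(u)=e(T_B(u))$ if $u\in U_B$, and $e_B(u)=0$ otherwise.

For part 1, let $A$ be delimited. Divide the non-empty $u\in U_A$ into finitely many groups according to the set $\{B:u\in U_B\}$. Fix a group and a pair $(l,r)$. If some $B$ in the group's set satisfies $S\Rightarrow^*(l,r,p,q)\odot B$, then $\tau(lur)=1+\mathrm{val}(p\,T_B(u)\,q)$ throughout the group. If none does, then $\tau(lur)=0$ throughout the group, because $A$ is delimited. On each group, therefore, $\rho(u)$ is a linear function of $(e_B(u))_B$. So $U_A$ has finite rank. The remaining nonterminals form an acyclic graph, and have finite rank by induction and (2).

For part 2, fix $(l,r)$. For each $B\in M$ choose, if possible, one pair $p_B,q_B$ with $S\Rightarrow^*(l,r,p_B,q_B)\odot B$. For non-empty $u\in U$, sum $1+\mathrm{val}(p_BT_B(u)q_B)$ over those of these $B$ that have $u\in U_B$. The sum has one term if $lur\in\mathrm{Dom}(T)$ and none otherwise, so it equals $\tau(lur)$. Thus $\rho(u)$ is linear in $(e_B(u))_{B\in M}$. The empty string adds at most one dimension. □

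**Lemma 6.** *A non-empty function has a delimited ITG if it is defined by any of the following.*

1. *An ITG whose input grammar is NTS (Boasson & Sénizergues, 1985).*
2. *A nondeterministic finite transducer, or a nondeterministic visibly pushdown transducer on well-matched words (Filiot et al., 2018).*
3. *A nondeterministic top-down tree-to-word transducer, with inputs written in prefix notation, that processes each subtree once and orders the results by straight and inverted concatenation.*

*The rank is polynomial in the size of the description in case 1. It is also polynomial in cases 2 and 3 for unambiguous machines without empty-input moves, provided the arity of the trees is bounded.*

*Proof.* We trim all the grammars. In an NTS grammar, if $A$ derives $u$ and $S$ derives $lur$, then $S$ derives $lAr$. So $A$ itself spans every occurrence.

In case 2, use a nonterminal $X_{st}$ for each pair of states. Include $X_{st}\to(a,v)$ for each transition from $s$ to $t$ that reads $a\in\Sigma\cup\{\lambda\}$, writes $v$ and leaves the stack alone. Include also
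$$X_{ss}\to(\lambda,\lambda),\qquad X_{st}\to X_{ss'}\oplus X_{s't},\qquad X_{st}\to(c,v)\oplus X_{s't'}\oplus(\bar c,\bar v).$$
The last rule, binarised, is included for each push from $s$ to $s'$ labelled $(c,v)$ and each pop of the same stack symbol from $t'$ to $t$ labelled $(\bar c,\bar v)$. Add $S\to(\lambda,\lambda)\oplus X_{st}$ for $s$ initial and $t$ final. Any well-matched segment of an accepting run can be grouped under a single $X_{st}$. So these nonterminals are delimited, and every cycle contains one.

In case 3, take the states as nonterminals and binarise each rule with fresh nonterminals, using biwords $(\lambda,v)$ for output constants. Add $S\to(\lambda,\lambda)\oplus s$ for each initial state $s$. Every cycle contains a state. No prefix expression is a proper prefix of another, so a substring that is an expression is a subtree. It is therefore spanned by a state.

For the bounds, apply Lemma 5(2), taking $M$ to be each singleton in case 1, the set of all $X_{st}$ in case 2, and the set of states in case 3. Every other member of $U(G)$ is a substring of a terminal input, or a concatenation of a bounded number of letters and inputs of $M$. Now use (2). □

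Case 2 includes all rational functions. In case 3, nondeterminism simulates regular look-ahead, and states with empty output simulate deletion. Every permutation of the children is available when the arity is at most three.

We next show that the enlargement is strict, first within the rational functions and then for every $k$.

**Lemma 7.** *The total rational function $T_{\rm par}$ is not in $\mathcal T_{fk}$.*

*Proof.* Describe a bicontext by its input and output lengths $(s,t)$. It accepts $(a^m,b^{h(m+s)-t})$ for all large $m$. Consider a valid rule with parent $(s,t)$ and dual child $(s_1,t_1)$, whose other child derives $(a^i,b^j)$. For all large $m$,
$$h(m+i+s)-h(m+s_1)=t+j-t_1.$$
The left side is bounded only if $\delta=i+s-s_1$ is even. It then alternates between $\delta$ and $2\delta$, so $\delta=0$.

It follows that the length of the input derived at a dual node, plus the input length of its index, is unchanged on passing to a dual child. Following dual children from the root, we reach a terminal rule. A finite kernel therefore derives only inputs of bounded length. □

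We identify a language $L$ with the function $L\times\{\lambda\}$, and omit empty outputs. Let $H$ be a context-free grammar in Chomsky normal form, with nonterminals $A_1,\dots,A_n$ and start symbol $A_1$. Using new letters $d$ and $\#$, put
$$\mathrm{Mark}(H)=\bigcup_i d^i\#\,L(H,A_i).$$
Suppose the target is $L_0\cup\mathrm{Mark}(H)$, where $L_0\supseteq L(H)$ does not use the new letters. The context $(d^i\#,\lambda)$ accepts exactly $L(H,A_i)$. So the rules of $H$ are valid when we identify $A_i$ with this dual nonterminal. The rules $S\to d^i\#\oplus A_i$ and $S\to\lambda\oplus A_1$ are valid too. Thus valid rules of Clark's form generate $L(H)\cup\mathrm{Mark}(H)$.

**Lemma 8.** *For every $k$, $\mathcal T_1^+\not\subseteq\mathcal T_k$.*

*Proof.* The language
$$P=\{a^s\,bc^{n_1}b\cdots bc^{n_k}b\,a^t:\ s+t\in\{n_1,\dots,n_k\}\}$$
is context-free, since the selected block can be split as $c^sc^t$. Let $H$ be a trim Chomsky normal form grammar for $P$, and let $L=a^*\cup P\cup\mathrm{Mark}(H)$. We use the following property.

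(∗) Among the strings of $L$ that leave the same non-empty string when every $a$ is erased, at most $k$ lengths occur.

This is clear for $P$. It holds for $d^i\#L(H,A_i)$ because one fixed context embeds $L(H,A_i)$ in $P$. The erased string determines which of these sets is involved.

By (∗), a context either consists of $a$'s and accepts all of $a^*$, or accepts at most $k$ members of $a^*$. So $a^*$ is irreducible, and $N=\|\{\lambda,a,\dots,a^k\}\|$ has $I(N)=(a^*)''$. The rules $N\to\lambda\mid a\mid N\oplus N$ and $S\to N\oplus N$ are valid. Together with the rules described above, they show that $L\in\mathcal T_1^+$.

Now take any kernel for $L$. It derives arbitrarily long strings in $a^*$. By pumping, some nonterminal $N$ satisfies $S\Rightarrow^*f\odot N$ and $N\Rightarrow^*g\odot N$ and derives some $w$, where $f,g,w$ consist of $a$'s and $g$ is non-empty. By Lemma 2, $f\in I(N)'$, $w\in I(N)$ and $g\odot I(N)\subseteq I(N)$.

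For any $f_1\in I(N)'$ and $w_1\in I(N)$, we may wrap $w_1$ in any number of copies of $g$ and then in $f_1$, and remain in $L$. By (∗), $f_1\odot w_1\in a^*$. Taking $f_1=f$, and then $w_1=w$, shows that $\mathrm{In}(N)$ and $\mathrm{Out}(N)$ use only the letter $a$.

Suppose the index of $N$ has at most $k$ elements. List their lengths as $n_1,\dots,n_k$, with repetitions if necessary, and put $y=bc^{n_1}b\cdots bc^{n_k}b$. If $N$ is primal, then $(y,\lambda)\in\mathrm{Out}(N)$. If $N$ is dual, then $y\in\mathrm{In}(N)$. Both are impossible. □

## 6. Correctness

We use the model of Clark (2011). A *presentation* of $T$ is a sequence containing all and only the examples of $T$. A learner *identifies $T$ in the limit* if, on every presentation, its outputs are eventually equal to one fixed grammar that defines $T$. Fix a target and a presentation.

**Lemma 9.** *Let $\|W\|$ be irreducible, with $W'\ne\emptyset$. For all large $n$, $\mathrm{Cand}(n)$ contains a nonterminal $N$ with $I(N)=W''$.*

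*Proof.* Put $Z=W''$. Since $W$ and $W'$ are non-empty, each member of $Z$ eventually belongs to $K_n$, and each member of $W'$ eventually belongs to $F_n$.

Choose $i$ with $W\subseteq K_i$. For each $x\in K_i\setminus Z$, choose $f_x\in W'$ that rejects $x$. Choose $j$ so that $F_j$ contains every $f_x$. Each member of $F_j\setminus W'$ rejects an element of $Z$, so by irreducibility some $w\in Z$ is rejected by all of them. The members of $F_j$ that accept $w$ are then exactly those in $W'$.

For all large $n$, we have $w\in K_n$, and $D_n$ contains the finite set $T\cap(F_j\odot(K_i\cup\{w\}))$. Then
$$W_n(i,j,w)=K_i\cap(F_j\cap W')'=K_i\cap Z.$$
This cluster lies between $W$ and $W''$, so its closure is $W''$. □

**Theorem 1.** *For every $k\ge1$, Algorithm 2 identifies $\mathcal T_k^+$ in the limit with polynomial update time. We have $\mathcal T_{fk}\subseteq\mathcal T_k\subsetneq\mathcal T_k^+$. The class $\mathcal T_1^+$ contains every function defined by an ITG of finite rank, including all those of Lemma 6.*

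*Proof.* The time bound was shown in Section 4 and the inclusions in Section 5.

Let $T\in\mathcal T_k^+$. From a kernel for $T$, discard everything other than $S$ that is used in no complete derivation. By Lemma 2, each remaining $N\neq S$ has both $I(N)$ and $I(N)'$ non-empty. So its index is eventually a subset of $K_n$ or $F_n$. The remaining terminal biwords also eventually lie in $K_n$.

A nonterminal with at most $k$ elements is therefore in $\mathrm{Cand}(n)$ for all large $n$. By Lemma 9, each irreducible nonterminal eventually has a counterpart there with the same meaning. Validity depends only on meanings. Hence there is $n_0$ such that $(\mathrm{Cand}(n),K_n)$ is a kernel for all $n\ge n_0$.

Valid rules are never removed. After a refresh at a time $n\ge n_0$, the hypothesis therefore always derives all of $T$, and no further refresh occurs. So there are finitely many refreshes, and $(\mathcal N,K)$ is eventually constant.

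Each of its finitely many invalid rules is eventually refuted. From then on the hypothesis is a fixed grammar of valid rules. By Lemma 2 it defines a subset of $T$. It also derives every positive example, since otherwise there would be another refresh. □

## 7. Efficiency

Clark bounds the data needed by two successive sets of examples, each polynomial in the kernel and in the data that precede it. If we count examples, five such sets suffice here. The first three supply the indices and terminal biwords of the kernel, the bicontexts $f_x$, and the biwords $w$ with the finite tables of Lemma 9. The fourth refutes the current invalid rules and, if the valid ones are insufficient, supplies a positive example that they miss. If this leads to a refresh, it is the last one, and the fifth set refutes the new invalid rules.

One would prefer a single short *characteristic set*: a set of examples such that the learner is correct on every finite sequence of examples that includes it. This is impossible even for $\mathcal T_{fk}$, and even if we measure the target by the total length of the indices in a kernel of Clark's form.

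**Theorem 2.** *Let $|\Sigma|\ge4$. There are no learner and computable function $g$ such that every $T\in\mathcal T_{fk}$ with a kernel of total length at most $s$ has a characteristic set of total length at most $g(s)$.*

*Proof.* Let $H$ be a Chomsky normal form grammar over $\{a,b\}$, and put
$$L_1=L(H)\cup\mathrm{Mark}(H),\qquad L_2=\{a,b\}^+\cup\mathrm{Mark}(H).$$
The construction before Lemma 8 gives a kernel for $L_1$. For $L_2$, add the dual nonterminal $N$ of the context $(a,\lambda)$, which accepts exactly $\{a,b\}^*$. The rules $N\to\lambda$, $N\to x\oplus N$ and $S\to x\oplus N$ are valid for $x\in\{a,b\}$. So both languages have kernels of total length at most some $s$ computable from $H$.

Suppose $L(H)$ contains every string of $\{a,b\}^+$ of length at most $g(s)$. Then the union of the two characteristic sets consists of examples of both languages. The learner's output on this union defines both, so $L(H)=\{a,b\}^+$. A finite test would thus decide whether $L(H)=\{a,b\}^+$, which is undecidable. □

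With queries, the rank does bound the total cost. A *value query* returns $T(u)$ or $0$. An *equivalence query* either confirms a hypothesis or returns an input on which it is wrong.

Call $U\supseteq\mathrm{Dom}(T)$ a *parsing set* if each member of length at least two is a concatenation of two non-empty members. For example, $U(G)$ is a parsing set. To split $u\in U_A$, descend its derivation to the lowest node with input $u$. That node either uses a terminal rule or has two children with non-empty inputs.

The learner keeps a finite set $R\supseteq\Sigma\cup\{\lambda\}$ of strings and a finite set $E\ni(\lambda,\lambda)$ of pairs $(l,r)$. Let $\rho_E$ be the restriction of $\rho$ to $E$. Value queries supply the table of $\rho_E$ on $RR$, which includes $R$. Let $V$ be the span of $\rho_E(R)$, and choose $B\subseteq R$ whose restricted rows form a basis of $V$. We extend concatenation bilinearly, and $\tau$ and $\rho_E$ linearly, to formal linear combinations of strings.

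The hypothesis assigns to some strings $x$ a *label* $\hat x$, which is a linear combination of $B$.

- If $|x|\le1$, the label is defined by $\rho_E(\hat x)=\rho_E(x)$.
- Otherwise, take the leftmost split $x=yz$ into non-empty labelled strings with $\rho_E(\hat y\hat z)\in V$. The label is defined by $\rho_E(\hat x)=\rho_E(\hat y\hat z)$. If there is no such split, $x$ is unlabelled.

On input $u$, the hypothesis returns $v$ if $u$ is labelled and $\tau(\hat u)=1+\mathrm{val}(v)$. In all other cases it returns $0$.

Call a pair $(l,r)$ *new* if some linear combination $\xi$ of $RR$ has $\rho_E(\xi)=0$ but $\tau(l\xi r)\ne0$. Adding a new pair to $E$ increases the rank of the table.

**Lemma 10.** *From a counterexample $u$, polynomially many value queries either find a new pair or establish the following: every parsing set contains a substring of $u$ whose row is outside the span of $\rho(R)$.*

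*Proof.* For each substring $yz$ of $u$ with $y,z$ non-empty and labelled, test whether $\rho_E(yz)=\rho_E(\hat y\hat z)$.

Suppose a test fails, so that for some $(l,r)$,
$$\tau\big(l(yz-\hat y\hat z)r\big)\ne0.\tag{3}$$
We have $yz-\hat y\hat z=(y-\hat y)z+\hat y(z-\hat z)$. Hence $\tau(l(y-\hat y)zr)\ne0$, or $\tau(lb(z-\hat z)r)\ne0$ for some $b\in B$. Queries thus find $x\in\{y,z\}$ and a pair $(l_1,r_1)$ with $\tau(l_1(x-\hat x)r_1)\ne0$.

If $|x|=1$, this pair is new, with $\xi=x-\hat x$. Otherwise let $x=y_1z_1$ be the split that defines $\hat x$. If $\tau(l_1(\hat y_1\hat z_1-\hat x)r_1)\ne0$, the pair is again new. If not, (3) holds for $y_1,z_1$ and $(l_1,r_1)$, and we repeat with this shorter substring. We find a new pair within $|u|$ rounds.

Suppose instead that all tests succeed. Then $\rho_E(\hat x)=\rho_E(x)$ for every labelled substring $x$ of $u$. If $u$ were labelled, we would have $\tau(\hat u)=\tau(u)$, and the hypothesis would be right. So $u$ is unlabelled and lies in $\mathrm{Dom}(T)$.

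Given a parsing set $U$, let $x$ be a shortest unlabelled substring of $u$ in $U$. Then $x=yz$ with $y,z\in U$ non-empty and labelled. As $x$ is unlabelled, $\rho_E(x)=\rho_E(\hat y\hat z)\notin V$. So $\rho(x)$ is outside the span of $\rho(R)$. □

**Theorem 3.** *One algorithm exactly learns, from value and equivalence queries, every transduction with a parsing set of finite rank $d$, and so every function defined by an ITG of rank $d$. The number and length of its value queries, and the number of its equivalence queries, are polynomial in $d$ and the length $\ell$ of the longest counterexample. Its running time is polynomial in $d$, $\ell$ and the length of the longest answer.*

*Proof.* Start with $R=\Sigma\cup\{\lambda\}$ and $E=\{(\lambda,\lambda)\}$. Apply Lemma 10 to each counterexample $u$. If it finds a new pair, add that pair to $E$. Otherwise add all substrings of $u$ to $R$. We may assume $\ell\ge1$.

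Let $U$ be a parsing set of rank $d$. Each enlargement of $R$ increases the rank of $R\cap U$, so there are at most $d$ of them. Thus $|R|\le m=|\Sigma|+1+d\ell^2$ throughout. The rank of the table never decreases and is at most $m^2$, so at most $m^2$ pairs are added. The algorithm therefore stops after at most $d+m^2+1$ equivalence queries.

Each round in Lemma 10 lengthens a pair by at most $\ell$. A new pair is thus at most $\ell^2$ longer than an existing one, and all queries have polynomial length.

It remains to bound the arithmetic. Table entries have bit length linear in the length of the answers. Choose $|B|$ columns on which the basis is invertible. The coefficients of $\hat x$ are then a fixed bilinear function of those of $\hat y$ and $\hat z$. By Cramer's rule, this function and the labels of letters can be written over a common denominator with integers of polynomial bit length. The label of a non-empty $x$ uses $|x|-1$ applications of the function, so its bit length is at most $|x|$ times a polynomial. Dynamic programming over substrings evaluates the hypothesis in polynomial time. □

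Equivalence queries can be replaced by tests on random examples (Angluin, 1988). This gives a polynomial PAC learner with value queries, under any distribution on inputs of length at most $\ell$. By Lemma 6, the rank is polynomial in the size of the target for ITGs with an NTS input grammar, and for the unambiguous pushdown and tree transducers described there. The learner is not told which kind of target it faces, which letters are brackets, or what the arities are.

## 8. Discussion

The closest work is that of Clark (2011), whose setting and generate-and-refute scheme we keep. The use of primal and dual sets together, with the test of Lemma 1, follows Yoshinaka (2011; 2012). Clark et al. (2010) compare strings through a finite set of contexts, as our clusters do. What we add is the use of irreducibility to find sets of unbounded size, and the proof that finite rank supplies such sets.

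Kanazawa & Yoshinaka (2023) enlarge distributional learning of languages in another direction, through Boolean and regular operations, and we do not claim to subsume their classes. Kuriyama (2026) learns multiple context-free languages from positive data, under substitutability relative to a given finite monoid. For tree-to-word functions, Laurence et al. (2014) learn deterministic transducers that preserve the order of subtrees, from inputs given as trees.

Several algebraic ingredients are also borrowed. Rows and their products form the syntactic algebra of Reutenauer (1980). Outputs are encoded as numbers in work on transducer equivalence (Seidl et al., 2018). Bell & Smertnig (2021) use irreducible components defined by linear conditions to obtain unambiguous automata from weighted ones, and Lemma 4 applies that idea to grammars.

Theorem 2 adapts the argument of de la Higuera (1997) for general context-free grammars. Theorem 3 combines the learner for congruential grammars (Clark, 2010), where each nonterminal has a single row, with the learner for multiplicity automata (Beimel et al., 2000), where all of $\Sigma^*$ has finite rank. The latter already suffices for unambiguous finite transducers, and multiplicity tree automata (Habrard & Oncina, 2006) apply when the bracketing is given. The contribution of Theorem 3 is to allow arbitrary finite rank and unknown bracketing together.

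Two questions remain open. We do not know whether Theorem 3 can be achieved with ITGs as hypotheses. Our results also concern functions only, and relations with several outputs for one input would need another source of negative evidence.
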